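\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\asection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\M}{\mathbf M}
\newcommand{\I}{\mathbf I}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\begin{center}
{\bf\Large A Direct Proof of One-Step Efficiency for Generalized Linear Models with Nonrandomly Distributed Data}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wang, Huang, Zhu and Wang (2020) fit a generalized linear model to $N$ nonrandomly stored observations by taking one scoring step from a pilot estimate based on $n$ of them. Their main theorem says that the result is efficient when $n^2/N\to\infty$. We give a direct proof in two steps. A quadratic bound locates the pilot estimator, and a Taylor expansion centered at that estimator handles the update. The proof uses no full-sample maximum likelihood estimator, no comparison of inverse matrices, and no central limit theorem for second derivatives. For canonical links the whole argument takes about a page. For other links we also prove two lemmas, which supply facts that the earlier proofs assume or assert. The theorem is thus obtained for every smooth monotone link, with no added moment condition and no compactness of the parameter space.
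\end{abstract}

\csection{Introduction}

A large dataset is commonly split among several Workers, which report to a Master. Communication is slow, so a useful estimator should need only a few rounds of it. Averaging the local estimates \citep{ZDW}, updating their average \citep{HH}, and optimizing a surrogate likelihood \citep{JLY} all meet this requirement. Their theory treats each Worker as a random sample from the population. This fails when records are stored according to their values.

\citet{W} proposed a remedy for generalized linear models (GLM). The Master fits the model to a pilot sample of size $n$, and then takes one scoring step using all $N$ observations. Their Theorem 1 states that the resulting estimator has the limit law of the full-sample maximum likelihood estimator (MLE) if $n^2/N\to\infty$. The proof starts from an asymptotic expansion of that MLE and splits the difference of the two estimators into three remainders, two of which contain a difference of inverse matrices. The rate of the pilot estimator is asserted. Limit theorems are also applied to the Hessian and to the derivative of the information, and their moment conditions are not checked.

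One-step estimation goes back to Fisher and to \citet{LC}; see \citet[Section 5.7]{V}. The closest results we know for a slowly converging initial estimator are the following. \citet[Theorem 1]{KM} start from $N^{\gamma}$ observations with $\gamma>1/2$. They assume the pilot rate, a Lipschitz information matrix, and square-integrable bounds on three derivatives. \citet[Theorems 1 and 4, Remark 5]{L} allows an initial error of order $o_p(N^{-1/4})$. For a scoring step, her conditions include Lipschitz information and a Hessian fluctuation of order $N^{-1/4}$. \citet{SW} obtain the threshold $n\gg\sqrt N$ for a related subsampling estimator under stronger moment conditions. To apply results of this kind here, one must still prove their hypotheses.

Our proof compares the estimator with the true parameter directly. After multiplication by the information matrix, the estimation error is a Taylor polynomial of the score, centered at the pilot estimate, plus one term that vanishes for canonical links. This identity replaces the expansion of the MLE and all three remainders. It is the classical calculation behind the quadratic convergence of Newton's method, and we do not claim it as new. The same applies to the concavity argument for the pilot estimator \citep{FK,HP}. Our contribution is to reduce the theorem to these two calculations, and to show that the additional hypotheses needed for a scoring step hold automatically in a GLM. The second point rests on an elementary inequality for nonnegative functions, usually credited to \citet{G}.

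Section 2 describes the estimator and states the results. Section 3 contains closing comments. All proofs are in the Appendices.

\csection{Efficient Estimation for Generalized Linear Models}
\csubsection{The Model and Its Likelihood}

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be independent copies of $Z=(X,Y)\in\mathbb R^d\times\mathbb R$, with $d$ fixed. Worker $k$ holds the observations indexed by $\mathcal S_k$, where $\mathcal S_1,\dots,\mathcal S_K$ partition $\{1,\dots,N\}$ and $N_k=|\mathcal S_k|$. The partition may depend on the data in any way, and $K$ may depend on $N$.

As in \citet{W}, the dispersion is one. Given $X$, the response has log-density
\[
\ell(\beta)=Y\theta-g(\theta),\qquad \theta=h(X^\top\beta),
\]
with respect to a fixed measure. Its mean is $\mu=g'(\theta)$ and its variance is $V(\mu)=g''(\theta)>0$. The link is described by $h$, a three times differentiable map from an open interval $J$ into the interior of the natural parameter space, with $h'>0$. A decreasing link is reduced to this case by changing the sign of $X$. The link is \emph{canonical} if $h(\eta)=\eta$. The true value $\beta_0$ is an interior point of $\Theta\subset\mathbb R^d$, and $X^\top\beta\in J$ for $\beta\in\Theta$. The law of $X$ does not depend on $\beta$. We write $E_\beta$ for expectation under $\beta$, and $E=E_{\beta_0}$.

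Dots denote derivatives in $\beta$. The score and the conditional information of one observation are
\[
\dot\ell(\beta)=\frac{(Y-\mu)\dot\mu}{V(\mu)}=(Y-\mu)\dot\theta,
\qquad
\I(\beta)=\frac{\dot\mu\dot\mu^\top}{V(\mu)}=\dot\mu\dot\theta^\top .
\]
Conditioning on $X$ shows that $\dot\ell(\beta_0)$ has mean zero and covariance $\M=E\I(\beta_0)$.

\csubsection{One-Step Estimation}

Worker $k$ sends the Master a simple random sample $\mathcal P_k\subset\mathcal S_k$ of size $n_k$, drawn without replacement. \citet{W} require the pilot sample $\mathcal P=\bigcup_k\mathcal P_k$ to be completely random, but do not specify the $n_k$. We cover both natural readings.
\begin{itemize}
\item[(a)] $\mathcal P$ is a set of $n$ indices independent of the data, such as a simple random sample of the whole dataset.
\item[(b)] Given the data and the partition, the Workers sample independently, with $n_k=nN_k/N$. A fractional value is rounded up or down at random so as to keep its mean.
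\end{itemize}
For a function $q$ of one observation, put $\PN q=N^{-1}\sum_{i=1}^Nq(Z_i)$ and $\Pn q=n^{-1}\sum_{i\in\mathcal P}q(Z_i)$. The pilot estimator $\hat\beta_p$ is any maximizer of $\Pn\ell$ over $\Theta$. The one-step estimator is
\begin{equation}\label{eq:def}
\hat\beta_o=\hat\beta_p+\widehat\M^{-1}\PN\dot\ell(\hat\beta_p),
\qquad \widehat\M=\PN\I(\hat\beta_p).
\end{equation}
We use the conditions of \citet{W}.
\begin{itemize}
\item[(C1)] $n/N\to0$ and $n^2/N\to\infty$.
\item[(C2)] $E\|X\|<\infty$, and $\M$ is finite and positive definite.
\item[(C3)] On a neighborhood of $\beta_0$, all third partial derivatives of $\ell$ are bounded in absolute value by a function $G(Z)$ with $\sup_{\beta\in\Theta}E_\beta G<\infty$.
\end{itemize}

\begin{theorem}\label{thm1}
Under (C1)--(C3), the estimators $\hat\beta_p$ and $\hat\beta_o$ exist with probability tending to one, and
\begin{equation}\label{eq:main}
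\sqrt N(\hat\beta_o-\beta_0)=\M^{-1}\sqrt N\,\PN\dot\ell(\beta_0)+o_p(1)
\stackrel{d}{\longrightarrow}N(\mathbf 0_d,\M^{-1}).
\end{equation}
\end{theorem}

\noindent
The proof is in Appendix B. It uses neither $E\|X\|<\infty$ nor $n/N\to0$. We may therefore take the whole dataset as the pilot sample. The pilot estimator is then the full-sample MLE $\hat\beta_M$, which the update leaves unchanged (compare \citealp[Remark 6]{L}). So $\hat\beta_M$ also satisfies \eqref{eq:main}, and $\hat\beta_o-\hat\beta_M=o_p(N^{-1/2})$ follows.

\medskip\noindent
\textbf{Remark 1.} The original statement has $N^{-1/2}$ in place of $\sqrt N$, which is a misprint. It also takes $G$ to be a function of $Y$ alone. Our version of (C3) is weaker, and covers logistic regression with Gaussian covariates.

\medskip\noindent
\textbf{Remark 2.} Some rule for the $n_k$ is necessary. Take a Poisson model with only an intercept, and draw the entire pilot sample from a Worker that holds the positive counts. Then $\hat\beta_p\to_p b$ for some $b>\beta_0$, and $\hat\beta_o\to_p b+e^{\beta_0-b}-1>\beta_0$.

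\csubsection{Likelihood Ratio Test}

To test $H_0:\beta=\beta_0$, let $\lambda_o$ be the full-sample likelihood at $\hat\beta_o$ divided by that at $\beta_0$. The second theorem of \citet{W} is a short consequence of \eqref{eq:main}, as Appendix C shows.

\begin{theorem}\label{thm2}
Under $H_0$ and (C1)--(C3), $2\ln\lambda_o\stackrel{d}{\longrightarrow}\chi^2(d)$.
\end{theorem}

\csection{Concluding Remarks}

The storage pattern enters the proof only through a variance bound for pilot averages. The update then squares the pilot error, turning $n^{-1/2}$ into $n^{-1}$. A noncanonical link adds an error of order $N^{-1/4}n^{-1/2}$. Each of these two orders is $o(N^{-1/2})$ exactly when $n^2/N\to\infty$, which explains why one condition serves for all links. For canonical links, including the logistic and Poisson examples of \citet{W}, Appendix D can be skipped. Our arguments keep $d$ fixed, and a growing dimension would require quantitative versions of them.

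\newpage
\begin{center}{\bf\large Appendices}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\asection{Appendix A. Pilot Averages and Basic Matrices}

Norms are Euclidean or Frobenius, and $C$ denotes a constant. Pilot averages satisfy
\begin{equation}\label{eq:avg}
E\,\Pn q=Eq,\qquad \var(\Pn q)\le 2Eq^2/n .
\end{equation}
Under (a) this is immediate. Under (b), condition on the data and the partition. Let $\bar q_k$ and $v_k$ be the mean and variance of $q$ over $\mathcal S_k$, and let $m_k=nN_k/N$. The sum of $q$ over $\mathcal P_k$ has mean $m_k\bar q_k$ and variance at most $m_kv_k+\var(n_k)\bar q_k^2\le m_k(v_k+\bar q_k^2)$. So $\Pn q$ has conditional mean $\PN q$ and conditional variance at most $\PN q^2/n$, which gives \eqref{eq:avg}. By truncation, $\Pn q\to_p Eq$ for every integrable $q$.

Define
\[
\phi(\beta)=\ell(\beta)-\ell(\beta_0),\qquad
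\Delta(\beta)=\I(\beta)+\ddot\ell(\beta)=(Y-\mu)\ddot\theta .
\]
For a canonical link, $\Delta=0$ and $\phi$ is concave. For other links, the following lemmas take the place of these two facts. They are proved in Appendix D.

\begin{lemma}\label{lem1}
$E\Delta(\beta_0)=0$, and $\|\PN\Delta(\beta)\|\le O_p(1)\,(N^{-1/4}+\|\beta-\beta_0\|)$ uniformly on a neighborhood of $\beta_0$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $B\subset\Theta$ be a closed ball centered at $\beta_0$. With probability tending to one, $\Pn\phi<0$ throughout $\Theta\setminus B$.
\end{lemma}

\asection{Appendix B. Proof of Theorem 1}

\noindent\emph{Step 1: the pilot estimator.}
Write $\delta=\beta-\beta_0$. By (C3) and Taylor's formula, near $\beta_0$,
\begin{equation}\label{eq:taylor}
\big|\phi(\beta)-\delta^\top\dot\ell(\beta_0)-\tfrac12\delta^\top\ddot\ell(\beta_0)\delta\big|\le CG\|\delta\|^3 .
\end{equation}
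Since $E\Delta(\beta_0)=0$, we have $\Pn\ddot\ell(\beta_0)\to_p-\M$. Also $\Pn G\to_p EG$. Hence there are $c>0$ and a small closed ball $B$ centered at $\beta_0$ such that, with probability tending to one,
\[
\Pn\phi(\beta)\le\xi_n\|\delta\|-c\|\delta\|^2\quad\text{for all }\beta\in B,
\qquad \xi_n=\|\Pn\dot\ell(\beta_0)\| .
\]
By \eqref{eq:avg}, $\xi_n=O_p(n^{-1/2})$. So, with probability tending to one, $\Pn\phi$ is negative on the boundary of $B$, and also outside $B$ by concavity or Lemma \ref{lem2}. As $\Pn\phi(\beta_0)=0$, a maximizer then exists, and every maximizer has $\|\delta\|\le\xi_n/c$. Thus $\hat\delta=\hat\beta_p-\beta_0=O_p(n^{-1/2})$.

\medskip\noindent\emph{Step 2: the update.}
We have $\widehat\M=\PN\Delta(\hat\beta_p)-\PN\ddot\ell(\hat\beta_p)$, which tends to $\M$ in probability by Lemma \ref{lem1} and (C3). Multiplying \eqref{eq:def} by $\widehat\M$ gives
\[
\widehat\M(\hat\beta_o-\beta_0)
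=\PN\big\{\dot\ell(\hat\beta_p)+\ddot\ell(\hat\beta_p)(\beta_0-\hat\beta_p)\big\}
+\PN\Delta(\hat\beta_p)\,\hat\delta .
\]
The expression in braces is the linear Taylor polynomial of $\dot\ell$ about $\hat\beta_p$, evaluated at $\beta_0$. By (C3) it is within $CG\|\hat\delta\|^2$ of $\dot\ell(\beta_0)$. Lemma \ref{lem1} bounds the last term. Therefore
\[
\widehat\M(\hat\beta_o-\beta_0)=\PN\dot\ell(\beta_0)+O_p\big(n^{-1}+N^{-1/4}n^{-1/2}\big).
\]
The remainder is $o_p(N^{-1/2})$ because $n^2/N\to\infty$. The central limit theorem for $\PN\dot\ell(\beta_0)$ and Slutsky's lemma give \eqref{eq:main}. \qed

\asection{Appendix C. Proof of Theorem 2}

Let $W=\sqrt N\,\PN\dot\ell(\beta_0)$. Average \eqref{eq:taylor} over the full sample at $\beta=\hat\beta_o$, and insert \eqref{eq:main}. This gives $2\ln\lambda_o=2N\,\PN\phi(\hat\beta_o)=W^\top\M^{-1}W+o_p(1)$. The result follows since $W\to_d N(\mathbf 0_d,\M)$. \qed

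\asection{Appendix D. Noncanonical Links}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
We first reduce to one variable. Choose $r>0$ so that the cube $\beta_0+[-2r,2r]^d$ lies in $\Theta$ and in the neighborhood in (C3). If $X=0$ then $\Delta=0$, so let $X\ne0$. Take $\sigma\in\{\pm1\}^d$ with $\sigma^\top X=\|X\|_1$. Regard $\theta$ and $\mu$ as increasing functions of $t\in[-2,2]$ along the segment $\beta_0+tr\sigma$, with primes denoting derivatives in $t$. Put
\[
s_y=(y-\mu)\theta',\qquad w=\mu'\theta',\qquad u=X/(r\|X\|_1).
\]
Then $\|u\|\le1/r$. For $\|\beta-\beta_0\|\le r$ and $t=u^\top(\beta-\beta_0)\in[-1,1]$,
\[
\I(\beta)=w(t)\,uu^\top,\qquad \Delta(\beta)=\{Y-\mu(t)\}\theta''(t)\,uu^\top .
\]
Also $w(0)=r^2\sigma^\top\I(\beta_0)\sigma$ is integrable by (C2).

By (C3), $|s_Y''|\le(rd)^3G$. The function $s_y''$ is affine in $y$. Taking conditional expectations under the two endpoints of the segment therefore bounds it at $y=a:=\mu(-2)$ and $y=b:=\mu(2)$, and hence between them. Thus
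\begin{equation}\label{eq:A}
|s_y''(t)|\le A\qquad\text{for }|t|\le2\text{ and }y\in[a,b]\cup\{Y\},
\end{equation}
where $A=1+(rd)^3\{G+\sum_vE_v(G\mid X)\}$ and $v$ runs over the vertices of the cube. By (C3), $EA<\infty$.

We use Glaeser's inequality in the following form. If $f\ge0$ and $|f''|\le A$ on $[-2,2]$, then
\begin{equation}\label{eq:gl}
|f'(t)|\le f(t)/\tau+A\tau/2\qquad\text{for }|t|\le1,\ 0<\tau\le1 .
\end{equation}
This holds because $0\le f(t\pm\tau)\le f(t)\pm\tau f'(t)+A\tau^2/2$.

\medskip\noindent\emph{The value at $\beta_0$.}
Let $\varepsilon=Y-\mu(0)$. Since $\varepsilon\theta'=s_Y-s_{\mu(0)}$, we may apply \eqref{eq:gl} to $f=|\varepsilon|\theta'/2$, obtaining
\[
|\varepsilon\theta''(0)|\le|\varepsilon|\theta'(0)/\tau+A\tau .
\]
Let $\kappa$ be $\theta''(0)$ truncated at $\pm\theta'(0)/\tau$, which is a function of $X$. Then $\varepsilon\theta''(0)$ is within $A\tau$ of $\varepsilon\kappa$. Given $X$, the latter has mean zero and variance at most $w(0)/\tau^2$. Consequently
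\[
E\|\PN\Delta(\beta_0)\|\le C\big(N^{-1/2}/\tau+\tau\big).
\]
The choice $\tau=N^{-1/4}$ gives $\PN\Delta(\beta_0)=O_p(N^{-1/4})$. The same bound shows that $\Delta(\beta_0)$ is integrable and, on letting $N\to\infty$, that its mean is zero.

\medskip\noindent\emph{The increment.}
Apply \eqref{eq:gl} to the nonnegative functions $s_b$ and $-s_a$, whose sum is $F=(b-a)\theta'>0$. The number $-w(t)$ is the value of $s_y'(t)$ at $y=\mu(t)\in[a,b]$, so it is a convex combination of $s_a'(t)$ and $s_b'(t)$. Hence, on $[-1,1]$,
\[
\max(w,|F'|)\le|s_a'|+|s_b'|\le F/\tau+A\tau .
\]
Where $F\ge A$, take $\tau=1$ to get $|F'|\le2F$. Elsewhere take $\tau=\sqrt{F/A}$ to get $w|F'|\le4AF$. In both cases $|\mu'\theta''|=w|F'|/F\le2w+4A$. Direct differentiation gives $w'=-s_y''|_{y=\mu(t)}-\mu'\theta''$, so $|w'|\le2w+5A$ by \eqref{eq:A}. The derivative of $\ln(2w+5A)$ is therefore at most $2$ in absolute value, and
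\[
|w'|\le e^2\{2w(0)+5A\}\quad\text{on }[-1,1].
\]
Thus $\I$ has an integrable Lipschitz constant on $\|\beta-\beta_0\|\le r$. So does $\ddot\ell$, by (C3). Hence $\PN\Delta$ has Lipschitz constant $O_p(1)$ there, and the lemma follows. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem2}.}
We adapt the compactness argument of \citet{Wald}. Let $\theta_0=h(X^\top\beta_0)$, and write $\max\{\phi(\beta),-2\}$ as $\psi(Z,X^\top\beta)$. Then $\phi\le\psi\le2(e^{\phi/2}-1)$, and
\[
E(e^{\phi/2}\mid X)=\exp\Big\{g\Big(\frac{\theta+\theta_0}2\Big)-\frac{g(\theta)+g(\theta_0)}2\Big\}.
\]
Since $g''>0$, this decreases strictly from $1$ as $\theta$ moves away from $\theta_0$. So $Ee^{\phi(\beta)/2}$ decreases along rays from $\beta_0$. It is continuous by bounded convergence. It is less than $1$ on the boundary of $B$, because (C2) rules out $X^\top(\beta-\beta_0)=0$ almost surely. Hence $\sup_{\Theta\setminus B}E\psi(Z,X^\top\beta)<0$, and it suffices to prove that
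\begin{equation}\label{eq:ulln}
\sup_{\beta\in L}\big|(\Pn-E)\psi(Z,X^\top\beta)\big|\to_p0
\end{equation}
for $L=\mathbb R^d$, with $\psi$ extended as follows.

We have $-2\le\psi\le D(Y)$, where $D(y)=\sup_\theta\{y(\theta-\theta_0)-g(\theta)+g(\theta_0)\}$. Given $X$, Chernoff's bound says that the tail of $Y$ from $y$ outward, on either side of the mean, has probability at most $e^{-D(y)}$. So $P\{D(Y)>t\}\le2e^{-t}$, and $D(Y)$ is integrable. Moreover, $\psi(Z,\eta)$ is unimodal in $\eta\in J$, because $\phi$ is concave in $\theta=h(\eta)$. It therefore has finite limits at both ends of $J$. We use these values to extend it continuously to $[-\infty,\infty]$.

We now prove \eqref{eq:ulln} for every linear subspace $L$, and for every $\psi$ that is continuous in $\eta\in[-\infty,\infty]$ and has an integrable envelope. We use induction on $\dim L$. Dimension zero is the law of large numbers in Appendix A. In general, compactify $L$ by adding a point at infinity in each direction. For a finite point $z$, put $\psi_z=\psi$. For the point $z$ at infinity in the direction of a unit vector $\nu$, put $\psi_z=\psi\,1\{X^\top\nu\ne0\}$. In the second case $(\psi-\psi_z)(Z,X^\top\beta)$ depends on $\beta$ only through its projection on $L\cap\nu^\perp$, so it satisfies \eqref{eq:ulln} by induction.

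In both cases $\psi_z(Z,X^\top\beta)$ converges as $\beta\to z$. Given $\epsilon>0$, dominated convergence provides a neighborhood of $z$ on which the oscillation of this function has mean below $\epsilon$. Apply the law of large numbers to that oscillation, and to the value at one fixed $\beta$ in the neighborhood. It follows that the supremum in \eqref{eq:ulln}, restricted to the neighborhood, is at most $2\epsilon+o_p(1)$. Finitely many such neighborhoods cover $L$, which proves \eqref{eq:ulln}. \qed

\end{document}
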